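# GUARDED ROUTING FOR LLM JUDGES: LEARNING CASCADES AT ADDITIVE TRAINING COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Routers and cascades of LLM judges are usually fitted to a table holding every judge's output on every training item. When positives have prevalence $\rho$, the table needs order $1/\rho$ rows, and each row costs the total price $c_\Sigma$ of the pool. We show that these two factors need only be added. Suppose that items are i.i.d. and prices are known, and fix any class of $N$ adaptive call policies. We learn a randomized policy that, with high probability, meets an expected budget $B$ per item and has $F_\beta$ score within $\varepsilon$ of the best feasible policy in the class. Training spends $\widetilde O\big((B/\rho+c_\Sigma)\varepsilon^{-2}\log N\big)$ on calls. The judges may be arbitrarily dependent, and no margin or calibration condition is needed. The learned policy leaves the class: it lets a sampled cascade escalate or flag an item only when other sampled cascades corroborate it. Pools of equally priced judges show that the bound is optimal in the worst case, up to logarithmic factors. On the same pools, a learner that fixes its calls in advance, or that returns a mixture of class members, must pay the product $c_\Sigma/\rho$.

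## 1 INTRODUCTION

A platform that screens content with LLM judges pays for them in deployment, and also when it collects the data from which its routing policy is learned. ReCal-Route (Anonymous, 2026) addresses the deployment cost. It combines routing, Boolean cascades and recalibration to maximize $F_\beta$ under a budget. Like much of the routing literature, it trains on the outputs of all judges on all items. Its bounds treat the prevalence as bounded below by a constant, and it leaves partially observed training data as an open problem. We ask how much must be spent on judge calls to learn a good policy when the learner decides which outputs to buy.

There are two obstacles. First, violations are rare. At prevalence $\rho$, the $F_\beta$ score is sensitive to false-alarm rates of order $\rho$, and measuring such a rate to relative accuracy $\varepsilon$ takes $1/(\rho\varepsilon^2)$ items. Second, without a model of dependence, the outputs of one judge need not say anything about another. It appears that every judge must be measured separately, at total cost $c_\Sigma/(\rho\varepsilon^2)$. We prove that this is correct if the goal is to select a nearly best judge.

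Yet one can match the best judge without finding it. Suppose that every judge catches all positives and raises independent false alarms at a rate close to $\rho$. The judges are expensive to rank, but asking any second judge to confirm an alarm beats all of them at almost no extra cost. If the judges instead share their false alarms, then running one of them locates the few items on which all of them should be compared. Our main lemma turns these two extremes into one inequality, valid on every item and for every mixture of adaptive cascades. A loss shared by many cascades can be learned cheaply, and a loss incurred by few of them can be avoided cheaply. The difficulty is that corroboration itself consumes budget, and that escalation to an expensive judge is another rare loss that must be learned.

Earlier routers trained on partial data optimize average quality. Li et al. (2026) explore every pair of context cluster and model, and Lai et al. (2026) acquire a sparse table adaptively. Khalaf et al. (2026) obtain adaptive cascades from a fitted joint model of labels and outputs. In prediction with limited advice, the number of experts multiplies the number of queries needed (Seldin et al., 2014), although consulting a second expert improves rates for strongly convex losses (Saad and Blanchard, 2021). Erez et al. (2024) prove an additive bound for a different problem, multiclass classification with bandit labels. Training on the alarms of the current detector is the hard-negative mining used by Viola and Jones (2001). Głuch and Urbanke (2021) show that counterexamples give exponential savings in realizable learning, where evaluating a hypothesis is free. Here every evaluation is paid for, including those needed to combine hypotheses.

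Several of our tools are borrowed. Suppressing actions of low probability comes from small-loss bandit algorithms (Allenberg et al., 2006; Allen-Zhu et al., 2018), and randomized spending caps come from ski rental (Karlin et al., 1994). Our weight update is a form of implicit exploration (Neu, 2015). We learn the price of the budget by projected gradient steps (Zinkevich, 2003) and linearize $F_\beta$ in the usual way (Dinkelbach, 1967; Puthiya Parambath et al., 2014).

**Contributions.** **(i) Framework:** We study budgeted $F_\beta$ maximization when each training output has a price. The benchmark is any finite class of adaptive policies. **(ii) Method:** We introduce *guarded policies*, in which the calls spent on corroboration are repaid, up to a small error, by the losses they prevent (Lemma 1). **(iii) Upper bound:** For i.i.d. items, a training spend of $\widetilde O((B/\rho+c_\Sigma)\varepsilon^{-2}\log N)$ suffices under any dependence among judges (Theorem 1). **(iv) Lower bounds:** For equally priced judges and small $\rho$ and $\varepsilon$, this is optimal up to logarithms (Theorem 2). Static data collection and selection within the class each lose a factor of $\min\{J,1/\rho\}$, up to logarithms, where $J$ is the number of judges (Theorem 3).

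## 2 FRAMEWORK

### 2.1 Training data

An item has a label $Y\in\{0,1\}$, a context $Z$, and outputs $X_1,\dots,X_J$ from $J$ judges. An output may include a verdict, a confidence score, or anything else. Write $\xi=(Z,X_1,\dots,X_J)$. The context is free, while revealing $X_j$ costs a known price $c_j\ge0$. Put $c_\Sigma=\sum_jc_j$.

**Assumption 1.** *Training and deployment items are i.i.d. from one law with $\rho=\mathbb P(Y=1)>0$.*

A learner may draw labeled items and buy any of their outputs, one at a time. Its *training spend* is the total price paid. We do not charge for items or labels, which strengthens the lower bounds. Our algorithm needs less: a small sample of positives, a stream of unlabeled items, and the value of $\rho$. Section 4.2 explains how to replace $\rho$ by an estimate.

### 2.2 Policies

A deterministic *policy* $g$ sees $Z$, calls distinct judges one at a time, and returns a label. Every choice may depend on everything seen so far. Let $f(g,\xi)\in\{0,1\}$ be its label and $c(g,\xi)$ the price it pays. We say that $g$ *flags* the item if $f(g,\xi)=1$. Routers, Boolean cascades and their recalibrated versions are all policies. A randomized policy is a mixture of deterministic ones.

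We fix a class $\mathcal G$ of $N\ge2$ deterministic policies. It contains the *null policy*, which makes no call and returns $0$.

### 2.3 Classification metrics

Define the recall, the normalized flag rate and the cost by
$$
R(g)=\mathbb E[f(g,\xi)\mid Y=1],\qquad Q(g)=\mathbb E[f(g,\xi)]/\rho,\qquad C(g)=\mathbb E[c(g,\xi)].
$$
For a randomized policy, these expectations include its randomness. For $\beta>0$ and a budget $B>0$, set
$$
F_\beta(g)=\frac{(1+\beta^2)R(g)}{Q(g)+\beta^2},\qquad 
F^\star=\max\{F_\beta(w): w\text{ a mixture over }\mathcal G,\ C(w)\le B\}. \tag{1}
$$
The goal is a policy $\widehat g$ with $C(\widehat g)\le B$ and $F_\beta(\widehat g)$ at least nearly $F^\star$.

A learner is *proper* if it returns a mixture over $\mathcal G$. It is *static* if it chooses all the outputs it will buy before seeing any of them. A static choice may depend on labels and contexts. Buying a complete table is static.

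## 3 METHOD

Fix $\varepsilon\in(0,1/20]$ and $\delta\in(0,1)$, and put
$$
M=1+\frac1\rho+\frac{c_\Sigma}B,\qquad k=\lceil4\log(4M/\varepsilon)\rceil .
$$
Let $h$ be the least positive integer for which $H:=2^{h+1}-1\ge k(h+1)^2/\varepsilon$. The remaining parameters are
$$
\gamma=\frac1{32H},\quad \eta=\frac\gamma M,\quad n_{\rm p}=\lceil\log_2(1/\varepsilon)\rceil,\quad \delta'=\frac{\delta}{12n_{\rm p}},\quad \Lambda=\log\frac N{\delta'},\quad T=\Big\lceil\frac{\Lambda}{\eta\varepsilon}\Big\rceil .
$$

**Step 1: estimating recall.** Buy all outputs on $n_+=\lceil\log(2N/\delta')/(2\varepsilon^2)\rceil$ positive items. Let $\widehat R(g)$ be the fraction that $g$ flags, and extend $\widehat R$ linearly to mixtures.

**Step 2: charging for flags and calls.** For a level $t\in[0,1]$ and a multiplier $\lambda\in[0,1]$, define
$$
\ell(g,\xi)=\frac t\rho f(g,\xi)+\frac\lambda Bc(g,\xi)\le M-1. \tag{2}
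$$
View a run of $g$ as a finite sequence of *steps*. A call to judge $j$ is a step with charge $\lambda c_j/B$, and a final flag is a step with charge $t/\rho$. The charges sum to $\ell(g,\xi)$, and each is known before its step is taken.

**Step 3: guarding a mixture.** Given a distribution $w$ on $\mathcal G$, the *guarded policy* $D(w,t,\lambda)$ draws a *lead* $g_0\sim w$ and, independently, $k$ i.i.d. *guards*. A guard draws $(m,n)$ uniformly from the $H$ integer pairs with
$$
m\in\{1,2,4,\dots,2^h\},\qquad 1\le n\le m,
$$
and then draws $g_1,\dots,g_n$ independently from $w$. Its *cap* is
$$
\Gamma=8m\max_{i\le n}\frac{S_i}{i},\qquad S_i=\sum_{i'=1}^{i}\ell(g_{i'},\xi). \tag{3}
$$
The lead runs as long as its cumulative charge stays within all $k$ caps. If it finishes, its label is returned. If it is stopped, the label is $0$.

Caps are evaluated only as far as needed. List the steps of $g_1,\dots,g_n$ in order. Give a step of $g_i$ the *value* $8ms/i$, where $s$ is the total charge of the list up to and including that step. This value is known once all earlier steps have been taken. The guard's *credit* is the largest value known so far, or zero if there is none. The credit never exceeds $\Gamma$, and it equals $\Gamma$ when the list is exhausted.

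Suppose that the lead's next step would bring its cumulative charge to $u$. While the smallest credit is below $u$, a guard with the smallest credit takes its next step. If that guard has no step left, the lead is stopped. Once all credits are at least $u$, the lead takes its step.

A guard's flags are only bookkeeping. Judge outputs are cached, so the price paid is at most $c_\Sigma$, but charges are counted whether or not a call was cached. Write
$$
L=\frac t\rho\,(\text{label returned})+\frac\lambda B\,(\text{price paid})\le M-1. \tag{4}
$$

**Step 4: auditing and reweighting.** A *pass* at level $t$ has $T$ rounds. It starts with $w_1$ uniform and $\lambda_1=0$. In round $s$, run $D_s=D(w_s,t,\lambda_s)$ on a fresh unlabeled item $\xi_s$. Let $f_s$ be the label returned, $B\kappa_s$ the price paid, and $L_s=tf_s/\rho+\lambda_s\kappa_s$.

With probability $(1+L_s)/M$, *audit* the item by buying all its outputs. Let $I_s$ indicate an audit, and define
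$$
\sigma_s=1+\mathbb E[L_s\mid \xi_s,w_s,\lambda_s].
$$
After an audit, $\sigma_s$ is a finite sum that can be evaluated without further calls. With $\ell_s$ denoting (2) at $\lambda=\lambda_s$, update
$$
w_{s+1}(g)\ \propto\ \frac{w_s(g)\,e^{\eta\widehat R(g)}}{1+I_s\gamma\,\ell_s(g,\xi_s)/\sigma_s},\qquad 
\lambda_{s+1}=\operatorname{Proj}_{[0,1]}\Big(\lambda_s+\frac\varepsilon M(\kappa_s-1)\Big). \tag{5}
$$

**Step 5: enforcing the budget.** Let $\bar\kappa$, $\widehat r$ and $\widehat q$ be the averages of $\kappa_s$, $\widehat R(w_s)$ and $tf_s/\rho$ over the pass. Let $\bar D$ be the uniform mixture of $D_1,\dots,D_T$. The pass returns the policy $\widehat g_t$ that runs $\bar D$ with probability $1/\max\{1,\bar\kappa+6\varepsilon\}$ and is null otherwise. It also returns the score
$$
\widehat v_t=\widehat r-\widehat q-(\bar\kappa-1)_+ . \tag{6}
$$

**Step 6: choosing the level.** By (1), $F_\beta\ge(1+\beta^2)t$ exactly when $R-tQ\ge\beta^2t$. We therefore search for $t$ by bisection, as in Algorithm 1.

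> **Algorithm 1: Guarded routing**
>
> *Training phase*
>
> 1. Compute $\widehat R$. Set $t_-=0$ and $t_+=1/(1+\beta^2)$, and let $\widehat g$ be the null policy.
> 2. Repeat $n_{\rm p}$ times: run a pass at $t=(t_-+t_+)/2$. If $\widehat v_t\ge\beta^2t$, set $t_-=t$ and $\widehat g=\widehat g_t$. Otherwise set $t_+=t$.
>
> *Deployment phase*
>
> Run $\widehat g$ on each item, with no audits.

## 4 THEORY

### 4.1 The loss of a guarded policy

The following lemma concerns a single item and uses no sampling assumption. Its proof is in Appendix A.1.

**Lemma 1 (Guard inequality).** *Fix $\xi$, a distribution $w$ on $\mathcal G$, and $t,\lambda\in[0,1]$. Let $U=\ell(g_0,\xi)$ with $g_0\sim w$. Let $L$ be the loss (4) of $D(w,t,\lambda)$, and put $\sigma=1+\mathbb EL$. Then the lead is stopped with probability at most $\varepsilon$, and*
$$
\mathbb EL\ \le\ \mathbb E\Big[\frac{U}{1+\gamma U/\sigma}\Big]+\varepsilon\sigma . \tag{7}
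$$

The expectation on the right is the part of the mixture's loss that update (5) detects when the item is audited with probability $\sigma/M$. It discounts losses that are far larger than is typical on this item. Inequality (7) says that the guarded policy loses essentially no more than the learner can detect, even after paying for its guards.

### 4.2 Upper bound on the training spend

**Theorem 1.** *Suppose Assumption 1 holds and $\rho$ is known. Fix any prices, any class $\mathcal G$ as in Section 2.2, $\beta,B>0$, $\varepsilon\in(0,1/20]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 returns a randomized policy satisfying*
$$
C(\widehat g)\le B,\qquad F_\beta(\widehat g)\ge F^\star-38(1+\beta^{-2})\varepsilon,
$$
*and its training spend is at most*
$$
A_0\Big(\frac B\rho+c_\Sigma\Big)\frac{\log(N/\delta)}{\varepsilon^2}\log^5\frac M\varepsilon, \tag{8}
$$
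*where $A_0$ is an absolute constant. On the same event, it audits at most $A_0\varepsilon^{-2}\log(N/\delta)\log^5(M/\varepsilon)$ items.*

The proof is in Appendices A.2 and A.3. The term $B/\rho$ pays for running policies on the unlabeled stream, at an average price of at most $4B$ per item. The term $c_\Sigma$ pays for Step 1 and the audits, whose number depends only polylogarithmically on the prevalence. The learner can halt when it would exceed (8), so (8) may be treated as a hard limit.

Knowledge of $\rho$ costs no calls, since it can be estimated from labels. Suppose the algorithm uses $\rho'$ with $|\rho'/\rho-1|\le\varepsilon$. The score (1) of every policy then changes by a factor in $[1-\varepsilon,1+\varepsilon]$. The proof applies to the modified score, with its benchmark truncated at $1$, and the error grows by at most $2\varepsilon$.

### 4.3 Lower bounds

Consider $J\ge2$ judges with price $B$ each and outputs in $\{0,1,2,3\}$, so that $c_\Sigma=JB$. Let the context take $d\ge1$ values, called *cells*. In each cell, a policy of the class $\mathcal G_{J,d}$ either acts as the null policy, or calls one judge and applies an arbitrary binary function to its output. These are the cellwise routers with recalibration and single-judge plans. Here $N=(16J+1)^d$.

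A learner is *$\varepsilon$-accurate* if, under every law with prevalence $\rho$, it returns with probability at least $9/10$ a policy with cost at most $B$ and $F_\beta$ score at least $F^\star-\varepsilon$. It may know $\rho$.

**Theorem 2.** *For each $\beta>0$ there is $c_\beta>0$ such that, for all $J\ge2$, $d\ge1$ and $\rho,\varepsilon\in(0,c_\beta]$, every $\varepsilon$-accurate learner for $\mathcal G_{J,d}$ has worst-case training spend at least*
$$
c_\beta\Big(\frac B\rho+c_\Sigma\Big)\frac{\log N}{\varepsilon^2\log(16J+1)} .
$$

Since $M\ge J$, this matches (8) up to a power of $\log(M/\varepsilon)$. The next theorem shows that the additive rate requires both adaptive data collection and a policy outside the class.

**Theorem 3.** *In the setting of Theorem 2, every $\varepsilon$-accurate learner that is static, and every one that is proper, has worst-case training spend at least*
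$$
c_\beta\,\frac{c_\Sigma}{\rho}\cdot\frac{\log N}{\varepsilon^2\log(16J+1)} .
$$

Both theorems are proved in Appendix B.

## 5 APPLICATIONS

**Recalibrated routing.** Take a fixed partition into $K$ cells and a plan library $\mathcal A$, as in ReCal-Route. Suppose that all recalibration coefficients and the cutoff are stored in $b$ bits in total. Theorem 1 applies with $\log N=O(1+K\log|\mathcal A|+b)$. The benchmark is the best joint choice of router, coefficients and cutoff, so the recalibration model may be misspecified. Theorem 3 shows that no procedure based on a complete table has this guarantee in general, whatever it does with the table.

**Adaptive cascades.** Allow each cell an arbitrary decision tree of depth at most $D$ over the judges' binary verdicts. Then $\log N=O(K2^D\log(2J))$. Some trees may be far over budget, and others may spend most of their budget on rare escalations. The learner does not need to know which are feasible.

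## 6 CONCLUSION AND LIMITATIONS

For finite policy classes and i.i.d. items, the worst-case cost of learning to route is governed, up to logarithms, by $B/\rho+c_\Sigma$. Static collection and selection within the class can each force the product $c_\Sigma/\rho$.

We count calls and not arithmetic, and the algorithm keeps one weight per policy. Its output is randomized and meets the budget in expectation, so it may call many judges on a particular item. The lower bounds use equal prices, and (8) need not be tight for every price list or class. The constants and logarithmic factors are large, and we report no experiments. Distribution shift is not covered.

## A PROOFS OF THE UPPER BOUND

### A.1 Proof of Lemma 1

Let $\Gamma_1,\dots,\Gamma_k$ be the caps. They are i.i.d. and independent of $U$. If $U=0$ almost surely, no guard moves and $L=0$, so we exclude this case.

**Probability of stopping the lead.** The lead is stopped only if $U$ exceeds some cap. By (3), $\Gamma\ge S_n\ge\max_{1\le i\le n}\ell(g_i,\xi)$. Exchangeability of $g_0,\dots,g_n$ gives $\mathbb P(U>\Gamma\mid m,n)\le1/(n+1)$. The stopping probability is therefore at most
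$$
\frac kH\sum_{j=0}^h\sum_{n=1}^{2^j}\frac1{n+1}\le\frac kH\sum_{j=0}^h\log(2^j+1)\le\frac{k(h+1)^2}{H}\le\varepsilon .
$$

**Charges of one guard.** Extend a guard's draws to an infinite i.i.d. sequence, independent of $(m,n)$. Define
$$
\nu(y)=\min\{i\ge1:S_i>iy\},\qquad G(u)=\mathbb P(U>u),\qquad A(u)=\mathbb P(\Gamma\le u),
$$
with $\min\emptyset=\infty$. We have $\Gamma\le u$ exactly when $n<\nu(u/(8m))$. Counting the pairs $(m,n)$ gives
$$
A(u)=\frac1H\sum_m\mathbb E\min\Big\{m,\ \nu\Big(\frac u{8m}\Big)-1\Big\}, \tag{9}
$$
where sums over $m$ run over $1,2,4,\dots,2^h$.

Put $W=\min\{U,\Gamma_2,\dots,\Gamma_k\}$, which is independent of the draws of guard 1. Suppose guard 1 takes at least one step, and let its last step belong to $g_i$. Just before that step, its credit was below $U$ and no larger than any other credit. The credit was thus at most $W$. It included the values of this step and of all earlier steps. It follows that the guard's total charge is at most $iW/(8m)$, and that $S_{i'}\le i'W/(8m)$ for all $i'<i$. The second fact gives $i\le\nu(W/(8m))$, and also $i\le n\le m$.

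Each value of $m$ has probability $m/H$. Hence the expected total charge of guard 1 is at most $\mathbb E\,\Psi(W)$, where
$$
\Psi(u)=\frac u{8H}\sum_m\mathbb E\min\Big\{m,\ \nu\Big(\frac u{8m}\Big)\Big\}.
$$
The summand for $m=1$ equals $1$. For $m\ge2$, use
$$
\min\{m,\nu\}\le1+2\min\{m/2,\nu-1\},\qquad \frac u{8m}=\frac{u/2}{8(m/2)} .
$$
Comparison with (9) bounds the sum by $h+1+2HA(u/2)$. Put $\alpha=(h+1)/(8H)$. Since $A$ is nondecreasing,
$$
\Psi(u)\le\alpha u+\frac u4A(u/2)\le\int_0^u\Big(\alpha+\frac{A(y)}2\Big)dy. \tag{10}
$$
Thus a guard is expensive only to the extent that it is likely to stop the lead.

**Charges of the whole policy.** The loss $L$ is at most the total charge of all steps taken. The lead contributes at most $\min\{U,\Gamma_1,\dots,\Gamma_k\}$, whose mean is $\int G(1-A)^k$. Also $\mathbb P(W>u)=G(u)(1-A(u))^{k-1}$, and the bound on guard 1 holds for each guard. By (10),
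$$
\mathbb EL\le\int_0^M G\,(1-A)^{k-1}\Big\{1+\Big(\frac k2-1\Big)A+k\alpha\Big\}du
\le e^{k\alpha}\int_0^M G(u)\,e^{-kA(u)/2}\,du. \tag{11}
$$
The last step applies $1+x\le e^x$ to both factors that involve $A$.

**A lower bound on $A$.** Let $\mu(u)=\mathbb E\min\{U,u\}$ for $u>0$. If $\Gamma>u$, then $S_i>iu/(8m)$ for some $i\le m$. This remains true when each summand is truncated at $u$, because $u>iu/(8m)$.

For i.i.d. nonnegative variables with mean $\mu$, the probability that some running average exceeds $y$ is at most $\mu/y$. This is Doob's maximal inequality for the backward martingale of averages. It gives
$$
\mathbb P(\Gamma>u\mid m,n)\le 8m\mu(u)/u,
$$
which is at most $1/2$ when $m\le\varphi(u):=u/(16\mu(u))$. Since $\mathbb P(m\le2^j)=(2^{j+1}-1)/H$ for $0\le j\le h$, we have $\mathbb P(m\le x)\ge\min\{1,x/H\}-1/H$ for every $x\ge0$. Therefore
$$
A(u)\ge\frac12\Big(\min\Big\{1,\frac{\varphi(u)}H\Big\}-\frac1H\Big). \tag{12}
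$$

Define $\Phi(x)=\mathbb E[U/(1+\gamma U/x)]$ for $x>0$. This function is continuous, bounded, nondecreasing and concave. Choose $\sigma_0\ge1$ with $\sigma_0=1+\Phi(\sigma_0)$, and put $\tau=\sigma_0/\gamma=32H\sigma_0$. Since $\min\{U,\tau\}\le2U/(1+U/\tau)$, we have $\mu(\tau)\le2\sigma_0$.

For $u\le\tau$, it follows that $\varphi(u)\ge u/(32\sigma_0)=Hu/\tau$. For $u\ge\tau$, we have $\varphi(u)\ge\varphi(\tau)\ge H$, because $\mu(u)/u$ is nonincreasing. So (12) yields
$$
A(u)\ge\tfrac12\big(\min\{1,u/\tau\}-1/H\big).
$$

**Conclusion.** Substitute this bound into (11). Since $k\ge8$, for $u\le\tau$ we have
$$
e^{-ku/(4\tau)}\le e^{-2u/\tau}\le(1+u/\tau)^{-2}.
$$
Moreover, $\int_0^\infty G(u)(1+u/\tau)^{-2}du=\Phi(\sigma_0)$. The range $\tau<u\le M$ contributes at most $Me^{-k/4}\le\varepsilon/4$. Finally, $k\alpha+k/(4H)=k(h+3)/(8H)\le\varepsilon/8$. Hence
$$
\mathbb EL\le e^{\varepsilon/8}\{\Phi(\sigma_0)+\varepsilon/4\}\le\Phi(\sigma_0)+\varepsilon\sigma_0 .
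$$

If $\sigma\ge\sigma_0$, monotonicity of $\Phi$ gives (7). Suppose $\sigma<\sigma_0$. The concave function $1+\Phi(x)-x$ is positive near $0$ and vanishes at $\sigma_0$, so it is nonnegative at $\sigma$. Then $\mathbb EL=\sigma-1\le\Phi(\sigma)$, which again gives (7). ∎

### A.2 Analysis of one pass

Let $V_t$ be the maximum of $R(w)-tQ(w)$ over mixtures $w$ on $\mathcal G$ with $C(w)\le B$. The null policy gives $V_t\ge0$.

**Lemma 2.** *Condition on everything before a pass at level $t\in[0,1]$, and suppose that $\max_g|\widehat R(g)-R(g)|\le\varepsilon$. With probability at least $1-11\delta'$,*
$$
\widehat v_t\ge V_t-23\varepsilon,\qquad R(\widehat g_t)-tQ(\widehat g_t)\ge\widehat v_t-14\varepsilon,\qquad C(\widehat g_t)\le B,
$$
*and moreover $\bar\kappa\le4$ and $\sum_sI_s\le5T/M$.*

*Proof.* A bar denotes an average over the $T$ rounds, and $\mathbb E_s$ denotes expectation given the history before round $s$. Put $\mathcal L_s=\mathbb E_sL_s$. Given this history and $\xi_s$, an audit has probability $\sigma_s/M$. Note that $\eta\le\gamma\le\varepsilon$, $\Lambda\ge1$ and $T\ge M\Lambda/\varepsilon^2$.

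**Concentration.** Let $\zeta_s\in[0,M]$ be adapted, with $\mu_s=\mathbb E_s\zeta_s$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
$$
\mathbb E_se^{\pm\varepsilon\zeta_s/M}\le\exp\{(\pm\varepsilon+\varepsilon^2)\mu_s/M\}.
$$
Apply Markov's inequality to the two resulting supermartingales. With probability at least $1-2\delta'$,
$$
|\bar\zeta-\bar\mu|\le\varepsilon\bar\mu+\frac{M\log(1/\delta')}{\varepsilon T}\le\varepsilon(\bar\mu+1). \tag{13}
$$
We work on the event that (13) holds for the following five sequences.

| $\zeta_s$ | $tf_s/\rho$ | $\kappa_s$ | $L_s$ | $MI_s$ | $MI_s(1-1/\sigma_s)$ |
|---|---|---|---|---|---|
| $\mu_s$ | $tQ(D_s)$ | $C(D_s)/B$ | $\mathcal L_s$ | $1+\mathcal L_s$ | $\mathcal L_s$ |

**Upper bound on the total weight.** Start each weight at $1$, apply the factors in (5) without normalizing, and let $\mathcal W_s$ be the total weight. Write $x_g=\gamma\ell_s(g,\xi_s)/\sigma_s$. We have $1/(1+I_sx_g)=1-I_sx_g/(1+x_g)$ and $1\le e^{\eta\widehat R(g)}\le1+\eta\widehat R(g)+\eta^2$. Therefore
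$$
\frac{\mathcal W_{s+1}}{\mathcal W_s}\le1+\eta\widehat R(w_s)+\eta^2-I_s\sum_gw_s(g)\frac{x_g}{1+x_g}.
$$
By (7), the last sum is at least $(\gamma/\sigma_s)(\sigma_s-1-\varepsilon\sigma_s)$. Since $\log\mathcal W_1\le\Lambda$,
$$
\log\mathcal W_{T+1}\le\Lambda+\eta T(\widehat r+\eta)-\gamma\sum_sI_s(1-1/\sigma_s-\varepsilon). \tag{14}
$$

**Lower bound on the total weight.** For each $g\in\mathcal G$,
$$
\mathbb E_s\big[1+I_s\gamma\ell_s(g,\xi_s)/\sigma_s\big]=1+\eta\{tQ(g)+\lambda_sC(g)/B\}.
$$
Use $1+x\le e^x$, Markov's inequality and a union bound. With probability at least $1-\delta'$, every $g$ satisfies
$$
\sum_s\log\big(1+I_s\gamma\ell_s(g,\xi_s)/\sigma_s\big)\le\eta T\{tQ(g)+\bar\lambda C(g)/B\}+\Lambda .
$$
The total weight is at least the weight of $g$, so
$$
\log\mathcal W_{T+1}\ge\eta T\{R(g)-\varepsilon-tQ(g)-\bar\lambda C(g)/B\}-\Lambda .
$$
Averaging over a feasible mixture that attains $V_t$ gives
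$$
\log\mathcal W_{T+1}\ge\eta T(V_t-\varepsilon-\bar\lambda)-\Lambda. \tag{15}
$$

**Average loss.** Combine (14) and (15), and divide by $\eta T$. Since $\gamma/\eta=M$ and $\Lambda/(\eta T)\le\varepsilon$,
$$
\frac1T\sum_sMI_s(1-1/\sigma_s)-\frac\varepsilon T\sum_sMI_s\le\widehat r-V_t+\bar\lambda+4\varepsilon .
$$
By (13), the left side is at least $(1-3\varepsilon)\bar{\mathcal L}-3\varepsilon$. The right side is at most $2+4\varepsilon$. As $\varepsilon\le1/20$, this gives $\bar{\mathcal L}\le3$, and then
$$
\bar{\mathcal L}\le\widehat r-V_t+\bar\lambda+16\varepsilon .
$$
Using (13) again, we obtain $\sum_sI_s\le5T/M$ and $\bar L\le\bar{\mathcal L}+4\varepsilon$. By the definition of $L_s$,
$$
\widehat q+\frac1T\sum_s\lambda_s(\kappa_s-1)=\bar L-\bar\lambda\le\widehat r-V_t+20\varepsilon. \tag{16}
$$

**Average price.** For $\lambda\in[0,1]$, the projection in (5) gives
$$
(\lambda_{s+1}-\lambda)^2\le(\lambda_s-\lambda)^2+\frac{2\varepsilon}M(\lambda_s-\lambda)(\kappa_s-1)+\frac{\varepsilon^2}{M^2}(\kappa_s-1)^2 .
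$$
Sum over $s$ with $\lambda=\mathbf 1\{\bar\kappa>1\}$. Using $(\kappa_s-1)^2\le M(\kappa_s+1)$ and $T\ge M/\varepsilon^2$, we get
$$
\frac1T\sum_s\lambda_s(\kappa_s-1)\ge(\bar\kappa-1)_+-\varepsilon-\varepsilon\bar\kappa/2 .
$$
With (16), this yields
$$
\widehat v_t=\widehat r-\widehat q-(\bar\kappa-1)_+\ge V_t-21\varepsilon-\varepsilon\bar\kappa/2 .
$$
Since $\widehat r\le1$ and $\widehat q,V_t\ge0$, we first deduce $\bar\kappa\le4$. Substituting this back gives $\widehat v_t\ge V_t-23\varepsilon$ and $\widehat q\le4$.

**The returned policy.** When $\bar\zeta\le4$, (13) implies $\bar\mu\le(\bar\zeta+\varepsilon)/(1-\varepsilon)\le\bar\zeta+6\varepsilon$. Hence
$$
C(\bar D)/B\le\bar\kappa+6\varepsilon,\qquad tQ(\bar D)\le\widehat q+6\varepsilon .
$$
The stopping bound of Lemma 1 holds on every item, and in particular on positives. Thus $R(D_s)\ge R(w_s)-\varepsilon$, and $R(\bar D)\ge\widehat r-2\varepsilon$.

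Put $p=\max\{1,\bar\kappa+6\varepsilon\}$ and $v=R(\bar D)-tQ(\bar D)\le1$. Then $C(\widehat g_t)=C(\bar D)/p\le B$, and
$$
R(\widehat g_t)-tQ(\widehat g_t)=\frac vp\ge v-(p-1)\ge\widehat r-\widehat q-8\varepsilon-(\bar\kappa-1)_+-6\varepsilon=\widehat v_t-14\varepsilon. \qquad∎
$$

### A.3 Proof of Theorem 1

By Hoeffding's inequality, $\max_g|\widehat R(g)-R(g)|\le\varepsilon$ with probability at least $1-\delta'$. The conclusions of Lemma 2 therefore hold in all passes with probability at least $1-(1+11n_{\rm p})\delta'\ge1-\delta$. We work on this event, on which $C(\widehat g)\le B$.

**Accuracy.** The retained policy satisfies $R(\widehat g)-t_-\{Q(\widehat g)+\beta^2\}\ge-14\varepsilon$. This also holds if no pass was accepted. Hence
$$
F_\beta(\widehat g)\ge(1+\beta^2)(t_--14\varepsilon/\beta^2).
$$
If a pass was rejected at $t_+$, then $V_{t_+}\le\beta^2t_++23\varepsilon$. Applying this to a mixture that attains $F^\star$ gives
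$$
F^\star\le(1+\beta^2)(t_++23\varepsilon/\beta^2).
$$
If no pass was rejected, the same bound follows from $F^\star\le1$. Bisection ensures $(1+\beta^2)(t_+-t_-)\le\varepsilon$. Subtraction gives
$$
F^\star-F_\beta(\widehat g)\le\varepsilon+37(1+\beta^{-2})\varepsilon\le38(1+\beta^{-2})\varepsilon.
$$

**Spend.** A pass spends at most $4BT+5c_\Sigma T/M\le9BT$. The total is at most $c_\Sigma n_++9n_{\rm p}BT$, and there are at most $5n_{\rm p}T/M$ audits.

Each of $k$, $h$ and $n_{\rm p}$ is $O(\log(M/\varepsilon))$. Minimality of $h$ gives $H=O(kh^2/\varepsilon)$, and $\Lambda=O(\log(N/\delta)\log(M/\varepsilon))$. Therefore
$$
\frac{n_{\rm p}T}M=O\Big(\frac{n_{\rm p}H\Lambda}\varepsilon\Big)=O\Big(\frac{\log(N/\delta)}{\varepsilon^2}\log^5\frac M\varepsilon\Big),
$$
and the same bound holds for $n_+$. Since $BM\le2B/\rho+c_\Sigma$, (8) follows. ∎

## B PROOFS OF THEOREMS 2 AND 3

In every construction, $Z$ is uniform on $[d]=\{1,\dots,d\}$ and independent of $Y$. The judges are independent given $(Y,Z)$, and their laws in cell $z$ depend on a hidden index $\theta_z$. We first bound how well $\theta$ can be recovered. We then show that a good policy reveals most of it.

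### B.1 A testing bound

The following lemma adapts the change-of-measure argument of Auer et al. (2002).

**Lemma 3.** *Let $\theta$ be uniform on $[p]^d$, with $p\ge2$. Suppose there is a reference value $\theta_z=0$ such that, for each judge and label,*
$$
\frac1p\sum_{v=1}^p\mathrm{KL}\big(\text{output law under }\theta_z=0\ \big\|\ \text{output law under }\theta_z=v\big)\le\iota .
$$
*If a learner makes at most $n\le d/(1000\,\iota)$ calls, then any estimate $\widehat\theta$ it forms is correct on an expected fraction of at most $0.7$ of the cells.*

*Proof.* Put $n_0=10n/d$. At most $d/10$ cells receive more than $n_0$ calls.

Fix a cell $z$ and all other coordinates of $\theta$. Halt the learner if it is about to exceed $n_0$ calls in cell $z$. Let $P_v$ be the law of the resulting transcript when $\theta_z=v$, including all randomness used by the learner and its estimate. Labels and contexts have the same law for every $v$. By conditional independence, the chain rule gives
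$$
\frac1p\sum_v\mathrm{KL}(P_0\|P_v)\le n_0\iota\le\frac1{100}.
$$
The events $E_v=\{\text{not halted},\ \widehat\theta_z=v\}$ are disjoint. By the inequalities of Pinsker and Jensen,
$$
\frac1p\sum_vP_v(E_v)\le\frac1p+\sqrt{\frac1{200}}<0.6 .
$$
Average over $z$ and the other coordinates, and add $1/10$ for the cells with more than $n_0$ calls. ∎

### B.2 From policies to estimates

Each construction has a small parameter $\Delta>0$ and a policy $g_\theta\in\mathcal G_{J,d}$ of cost $B$. The number
$$
t=\frac{R(g_\theta)}{Q(g_\theta)+\beta^2}
$$
will not depend on $\theta$, and will be bounded away from $0$ and $1$ in terms of $\beta$ alone. Put $V(g)=R(g)-tQ(g)$, so that $V(g_\theta)=t\beta^2$.

Suppose that $F_\beta(g)\ge F^\star-\varepsilon$ and $\varepsilon\le t/2$. Then $R(g)/(Q(g)+\beta^2)\ge t-\varepsilon\ge t/2$, so $Q(g)+\beta^2\le2/t$. It follows that
$$
V(g_\theta)-V(g)\le\varepsilon\{Q(g)+\beta^2\}\le2\varepsilon/t. \tag{17}
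$$

We will read an estimate $\widehat\theta$ from a deterministic policy drawn from $g$, without making calls. Let $\operatorname{err}(g)$ be the expected fraction of cells in which it is wrong. We will prove
$$
V(g_\theta)-V(g)\ge a_\beta\,\Delta\operatorname{err}(g) \tag{18}
$$
for some $a_\beta>0$. Take $\Delta$ to be a large enough multiple of $\varepsilon$, depending only on $\beta$. Then (17) and (18) give $\operatorname{err}(g)\le0.1$.

A learner that succeeds with probability at least $0.8$ for every $\theta$ therefore recovers an expected fraction of at least $0.72$ of the cells. By Lemma 3, it must be allowed more than $d/(1000\,\iota)$ calls. All smallness conditions on $\rho$ and $\Delta$ below hold when $c_\beta$ is small enough.

### B.3 Three constructions

**Unknown recall.** Let $\theta\in[J]^d$. On negatives, every judge returns $0$. On positives in cell $z$, judge $j$ returns $1$ with probability $\frac12+\Delta\mathbf 1\{j=\theta_z\}$, and returns $0$ otherwise. The policy $g_\theta$ calls judge $\theta_z$ and flags the output $1$. Thus $R(g_\theta)=Q(g_\theta)=\frac12+\Delta$. Assume $\Delta\le1/10$ and $\rho\le\min\{1/4,t\}$.

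Let $g$ be any policy with $C(g)\le B$. Fix a cell and the policy's randomness, and let $\widehat\theta_z$ be the first judge it calls. If it calls none, count the estimate as wrong. Let $i$ be its number of calls when every output is $0$. Its expected number of calls satisfies
$$
\chi\ge(1-\rho)i+\rho\mathbf 1\{i\ge1\}.
$$
We claim that its conditional value satisfies
$$
\frac V{1-t}\le\frac12+\frac25(\chi-1)+\Delta\mathbf 1\{\widehat\theta_z=\theta_z\}. \tag{19}
$$
The right side is always positive. If the policy flags when every output is $0$, then $V\le1-t-t(1-\rho)/\rho\le0$, and (19) holds. Otherwise it flags no negatives, and $V/(1-t)$ equals its recall. The recall is at most the probability that one of those $i$ judges returns $1$ on a positive. There are four cases.

- If $i=0$, the recall is $0$.
- If $i=1$, it is at most $\frac12+\Delta\mathbf 1\{\widehat\theta_z=\theta_z\}$, and $\chi\ge1$.
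- If $i=2$, it is at most $\frac34+\frac\Delta2\le\frac45$, and $\chi-1\ge\frac34$.
- If $i\ge3$, it is at most $1$, and $\chi-1\ge\frac32$.

This proves (19). The average of $\chi$ over cells and randomness is at most $1$, so averaging (19) gives $V(g_\theta)-V(g)\ge(1-t)\Delta\operatorname{err}(g)$.

The reference law sets $\Delta=0$ in the cell. A given judge differs from it for only one value of $\theta_z$, with divergence at most $-\frac12\log(1-4\Delta^2)\le4\Delta^2$. We may take $\iota=4\Delta^2/J$. Every $\varepsilon$-accurate learner therefore needs
$$
\Omega_\beta(Jd/\varepsilon^2)\ \text{calls}. \tag{20}
$$

**Unknown precision.** Fix a judge $j^\circ$, and let all other judges always return $0$. Let $\theta\in\{1,2\}^d$ and $\omega=\frac13+\beta^2$. Assume $\omega\Delta\le\beta^2/2$ and that $\rho$ is small.

On positives, judge $j^\circ$ is uniform on $\{1,2,3\}$. On negatives in cell $z$, it returns $\theta_z$ and $3-\theta_z$ with respective probabilities
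$$
\frac{\rho}{1-\rho}(\beta^2-\omega\Delta)\quad\text{and}\quad\frac{\rho}{1-\rho}(\beta^2+\omega\Delta),
$$
and returns $0$ otherwise. Within the cell, these two outputs have overall probabilities $\rho\omega(1-\Delta)$ and $\rho\omega(1+\Delta)$. The policy $g_\theta$ calls $j^\circ$ and flags the outputs $\theta_z$ and $3$. This gives $t=2/\{3\omega(2-\Delta)\}$.

The label returned by any policy is a randomized function of $(Z,X_{j^\circ})$. Within a cell, flagging $3$ increases $V$ and flagging $0$ decreases it. Flagging $\theta_z$ and flagging $3-\theta_z$ change $V$ by, respectively,
$$
\frac13-t\omega(1-\Delta)=\frac{\Delta}{3(2-\Delta)}\ge\frac\Delta6,\qquad 
\frac13-t\omega(1+\Delta)=-\frac\Delta{2-\Delta}\le-\frac\Delta6 .
$$
Set $\widehat\theta_z=1$ if the policy flags the output $1$ in cell $z$, and $\widehat\theta_z=2$ otherwise. Then (18) holds with $a_\beta=1/6$.

The reference law again sets $\Delta=0$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence allows
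$$
\iota=\frac{4\rho\,\omega^2\Delta^2}{(1-\rho)\beta^2}.
$$
So any learner that succeeds with probability at least $0.8$ on this family, even one that knows $j^\circ$, needs
$$
\Omega_\beta\big(d/(\rho\varepsilon^2)\big)\ \text{calls}. \tag{21}
$$

**Independent false alarms.** Let $\theta\in[J]^d$ and $\Delta\le\min\{1/2,\beta^2\}$. On positives, every judge returns $1$. On negatives in cell $z$, judge $j$ returns $1$ with probability
$$
\frac{\rho}{1-\rho}\big(1-\Delta\mathbf 1\{j=\theta_z\}\big),
$$
and returns $0$ otherwise. The policy $g_\theta$ calls judge $\theta_z$ and flags the output $1$. Then $R(g_\theta)=1$, $Q(g_\theta)=2-\Delta$ and $t=1/(2-\Delta+\beta^2)$.

Consider a member of $\mathcal G_{J,d}$ within one cell. There are three cases.

- It flags the output $0$. Then $V\le1-t(1-2\rho)/\rho\le0$ for small $\rho$.
- It makes no call, or flags neither $0$ nor $1$. Then $V=0$.
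- It calls judge $j$ and flags $1$ but not $0$. Then $V=t\beta^2-t\Delta\mathbf 1\{j\ne\theta_z\}$.

Let $\widehat\theta_z$ be the judge called, and count no call as a wrong estimate. Since $\Delta\le\beta^2$, every mixture $g$ over $\mathcal G_{J,d}$ satisfies $V(g_\theta)-V(g)\ge t\Delta\operatorname{err}(g)$.

With reference law $\Delta=0$, the $\chi^2$ bound allows $\iota=O(\rho\Delta^2/J)$. Every proper $\varepsilon$-accurate learner therefore needs
$$
\Omega_\beta\big(Jd/(\rho\varepsilon^2)\big)\ \text{calls}. \tag{22}
$$

### B.4 Combining the bounds

Recall that each call costs $B$, that $c_\Sigma=JB$, and that $d=\log N/\log(16J+1)$.

*Proof of Theorem 2.* An $\varepsilon$-accurate learner is subject to both (20) and (21). The larger of these bounds is at least half their sum. ∎

*Proof of Theorem 3.* The proper case is (22). Now let the learner be static, with at most $n$ calls, and use the unknown-precision construction. The law of the labels and contexts does not depend on $(j^\circ,\theta)$. Hence the law of the learner's chosen set of calls does not depend on them either.

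In any such set, at most $J/10$ judges receive more than $10n/J$ calls. So there is a judge for which this happens with probability at most $1/10$. Take $j^\circ$ to be that judge.

Modify the learner so that it gives up in this event, and so that it answers calls to all other judges with $0$ without making them. The modified learner makes at most $10n/J$ calls and succeeds with probability at least $0.8$ for every $\theta$. By (21), $10n/J=\Omega_\beta(d/(\rho\varepsilon^2))$, which is the stated bound. ∎
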